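# Entangled Bisimulation Is Asymptotically Tight Beyond Separable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled bisimulation replaces the Wasserstein term of a bisimulation metric by one pair of samples drawn with shared noise. Bertran et al. (2022) proved that nothing is lost when transitions are coordinate independent and the metric is a sum of coordinate polynomials. We relax both hypotheses and keep the estimator. We treat every permutation-invariant distance that does not increase when two crossed coordinates are put in order, including Euclidean and angular distances and all symmetric norms. In latent dimension $n$, for a distance with modulus of continuity $\omega$ and transitions of total correlation at most $I$, the bias is $O(\omega(\sqrt{(1+I)/n}))$. This order is optimal for every $\omega$, and the ordering condition is asymptotically necessary. For monotone mean-field models we obtain asymptotic tightness with no hypothesis on the fixed point. For diagonal Gaussian transitions, the entangled cost is also within a factor $7$ of optimal for every symmetric norm, in every dimension.

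## 1 Introduction

A bisimulation metric compares two states through their immediate behaviour and the Wasserstein distance between their successors. In continuous spaces the second term is hard to estimate. Bertran et al. (2022) proposed to drive both transitions with the same noise and measure the distance between the outcomes. This yields an upper bound on the metric, and their main theorem gives conditions under which the bound is tight.

Those conditions are narrow. Next-state coordinates must be independent, and the unknown fixed point must be a weighted sum of powers of coordinate differences. Since that fixed point obeys the triangle inequality, it must then be a weighted $\ell_1$ distance. The theorem does not apply to a representation trained with the Euclidean distance.

We show that separability is necessary for exact tightness on all Gaussian transitions. For the error to vanish as the dimension grows, a much weaker ordering property suffices. We identify this property and determine the rate.

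## 2 Related Work

Bisimulation metrics for Markov decision processes (MDPs) are due to Ferns et al. (2004), and their on-policy form to Castro (2020). The closest work is Bertran et al. (2022), whose operators we use throughout.

On the line, the quantile coupling minimizes submodular costs (Cambanis et al., 1976; Tchen, 1980). For multivariate laws sharing a copula and the cost $\|x-y\|_q^p$, Alfonsi and Jourdain (2014) show that the coordinatewise quantile coupling is optimal in general only if $p=q$. Backhoff-Veraguas et al. (2022) prove optimality of shared noise among bicausal couplings of scalar monotone processes. Sixta and Rosenthal (2026) treat monotone chains in several dimensions, for the cost $\|x-y\|_p^p$ and among couplings that pair the noise coordinates independently. We allow nonseparable costs and compare against all couplings of the transition laws.

Our ordering property is the arrangement monotonicity of Hollander et al. (1977). The use of concentration in product spaces to pass from the Euclidean distance to a separable transport cost appears in Gozlan (2009).

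The proofs borrow the following ideas:

- parking (Konheim and Weiss, 1966), used here as a case of the greedy algorithm for flag matroids (Borovik et al., 2003);
- the coupling of Marton (1986) and propagation of chaos (Sznitman, 1991);
- the threshold argument for prophet inequalities (Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012), with an order-statistics comparison in the spirit of Montgomery-Smith (2002).

## 3 Contributions

- We extend the tightness theorem to nonseparable distances and dependent coordinates, with an explicit error that is zero in the original case (Theorem 4.4).
- We give a dimension-free multiplicative bound for location-scale transitions (Theorem 4.5).
- We derive asymptotic tightness from conditions on the model alone (Theorem 5.1).
- We characterize exact tightness and, for permutation-invariant distances, asymptotic tightness. We also prove matching lower bounds (Theorems 6.1 and 6.2).

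## 4 Preliminaries

### 4.1 Bisimulation Metrics

Consider an MDP whose state space $\mathcal Z\subseteq\mathbb R^n$ is a product of intervals. Fix a policy, a state-action pseudometric $G$ and $c\in[0,1)$.

A law $P$ on $\mathbb R^n$ can be sampled from independent uniform variables $U_1,\dots,U_n$ by applying to $U_i$ the quantile function of coordinate $i$ given the earlier coordinates. The **entangled coupling** $\gamma^\epsilon(P,Q)$ uses the same $U$ for both laws. Its bias for a cost $d$ is

$$\operatorname{gap}(P,Q;d)=\mathbb E_{\gamma^\epsilon(P,Q)}d-\mathcal W_1(P,Q;d)\ge0,$$

where $\mathcal W_1$ is the infimum of $\mathbb E d$ over all couplings.

Let $a,a'$ be actions at $z,z'$ sampled with a shared noise $v$. Put $\bar G(z,z')=\mathbb E_vG(z,a,z',a')$, $P=P(\cdot|z,a)$ and $Q=P(\cdot|z',a')$. The exact and entangled operators are

$$\mathcal F_\epsilon d=\bar G+c\,\mathbb E_v\mathcal W_1(P,Q;d),\qquad \mathcal F_{\bar\epsilon}d=\bar G+c\,\mathbb E_v\mathbb E_{\gamma^\epsilon(P,Q)}d.$$

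Their fixed points satisfy $d_\epsilon\le d_{\bar\epsilon}$.

In statements about fixed points, all distances are assumed measurable, nonnegative and at most $V(z)+V(z')$, where $V_j(z)=\mathbb E[V(z_j)\mid z_0=z]$ is finite and $c^jV_j(z)\to0$. This growth condition makes the fixed points unique, and it holds for all bounded distances.

**Theorem 4.1** (Bertran et al., 2022). *If transitions are coordinate independent and $d_{\bar\epsilon}(z,z')=\sum_{i\le n,\,1\le j\le p}w_{ij}|z_i-z_i'|^j$ with $w_{ij}\ge0$, then $d_{\bar\epsilon}=d_\epsilon$.*

Call a cost **separable** if it equals $\sum_i h_i(z_i,z'_i)$, with each $h_i$ continuous, symmetric, zero on the diagonal and submodular:

$$h_i(s,t)+h_i(s',t')\le h_i(s,t')+h_i(s',t)\qquad(s\le s',\ t\le t').$$

The costs in Theorem 4.1 are separable.

### 4.2 Concordant Distances

Write $\rho(x,x')=\frac1n\sum_i|x_i-x_i'|$. The distance between pairs $(x,y)$ and $(x',y')$ is $\rho(x,x')+\rho(y,y')$. A **modulus** is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

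**Definition 4.2.** A function $D:[0,1]^n\times[0,1]^n\to[0,\infty)$ is **exchangeable** if it is unchanged when one permutation is applied to both arguments. It has modulus $\omega$ if

$$|D(x,y)-D(x',y')|\le\omega\big(\rho(x,x')+\rho(y,y')\big).$$

**Definition 4.3.** An **uncrossing** of $(x,y)$ is a pair $(x,\tilde y)$ reached by finitely many steps, each of which swaps two entries $y_i\ge y_j$ with $x_i\le x_j$. The **defect** $\eta(D)\ge0$ is the supremum of $D(x,\tilde y)-D(x,y)$ over all pairs and their uncrossings. An exchangeable $D$ with $\eta(D)=0$ is **concordant**.

Concordance can be checked on a single swap. The following functions are concordant.

- Every symmetric norm of $x-y$, meaning a norm invariant under permutations and sign changes. A swap moves two entries of $x-y$ towards each other and preserves their sum. In particular, $D_p(x,y)=(\frac1n\sum_i|x_i-y_i|^p)^{1/p}$ is concordant, with modulus $2r^{1/p}$.
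- The angle between $(2x-\mathbf 1,\sqrt n)$ and $(2y-\mathbf 1,\sqrt n)$, with modulus $O(\sqrt r)$. A swap preserves both lengths and cannot lower the inner product.
- $|R(x)-R(y)|$ for a permutation-invariant reward $R$.
- Sums, maxima and nonnegative nondecreasing functions of concordant distances.

We measure dependence by the **total correlation** $\mathrm{KL}(P\,\|\,P_1\otimes\dots\otimes P_n)$, which vanishes exactly for coordinate-independent laws. To allow unbounded states and unequal coordinate scales, let $\psi(z)=(\psi_i(z_i))_i$ with arbitrary nondecreasing $\psi_i:\mathbb R\to[0,1]$.

**Theorem 4.4.** *Suppose every transition law has total correlation at most $I$. Let*

$$d(z,z')=D(\psi(z),\psi(z'))+d_0(z,z'),$$

*where $D$ is exchangeable with modulus $\omega$. The term $d_0$ is any separable cost if $I=0$, and is zero otherwise. Set*

$$\delta=\eta(D)+2\,\omega\!\left(\frac{14+\sqrt{2I}}{\sqrt n}\right).$$

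*Then $\operatorname{gap}(P,Q;d)\le\delta$ for all laws $P,Q$ of total correlation at most $I$. If $|d-\mathcal F_{\bar\epsilon}d|\le r$ everywhere, then $|d-d_\epsilon|\le(r+c\delta)/(1-c)$. In particular, if $d_{\bar\epsilon}$ has the above form, then*

$$0\le d_{\bar\epsilon}-d_\epsilon\le\frac{c\,\delta}{1-c}.$$

Theorem 4.1 is the case $D=0$, $\omega=0$, $I=0$. For concordant distances with a fixed modulus, the error tends to zero whenever $I=o(n)$. No smoothness of the transitions is needed, and all coordinates may have different laws. The residual form applies directly to a learned distance.

For the normalized Euclidean distance $D_2$, which has diameter one, independent coordinates give $\delta=O(n^{-1/4})$.

Unbounded distances can be handled by clipping. Changing a cost by at most $\zeta(z)+\zeta(z')$ changes the gap by at most $2(\mathbb E_P\zeta+\mathbb E_Q\zeta)$. Clipping at a large multiple of $\sqrt{\log n}$ therefore bounds the gap of $D_p$ on $\mathbb R^n$ by $O(n^{-1/(2p)}\sqrt{\log n})$, for diagonal Gaussians with bounded means and variances.

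An additive bound says little about two nearly equal laws. For the Gaussian transition models used in practice, there is also a relative bound.

**Theorem 4.5.** *Let $\xi_1,\dots,\xi_n$ be independent and integrable. Let $P,Q$ be the laws of $(m_i+\sigma_i\xi_i)_i$ and $(m_i'+\sigma_i'\xi_i)_i$, with $\sigma_i,\sigma_i'>0$. For every symmetric norm and $d(x,y)=\|x-y\|$,*

$$\mathcal W_1(P,Q;d)\le\mathbb E_{\gamma^\epsilon(P,Q)}d\le7\,\mathcal W_1(P,Q;d).$$

## 5 Model description

We now give a class of interacting models for which nothing need be assumed about the fixed point. Let $\mathcal Z=[0,1]^n$ and $m_z=\frac1n\sum_i\delta_{z_i}$. Suppose that, given the action noise $v$, the dynamics under the policy are

$$z_{+,i}=f(z_i,m_z,v,U_i),$$

with independent uniform $U_i$. Suppose $f$ is measurable, nondecreasing in its first and last arguments, and satisfies

$$\int_0^1|f(s,m,v,u)-f(s',m',v,u)|\,du\le L_0|s-s'|+L_1\mathcal W_1(m,m';|\cdot|).$$

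One example is $z_{+,i}=\operatorname{sigmoid}(\alpha z_i+b(m_z,v)+\sigma(m_z,v)\xi_i)$ with Gaussian $\xi_i$, where $\alpha,\sigma\ge0$ and $b,\sigma$ are Lipschitz in $m_z$ uniformly in $v$. Put $L=L_0+L_1$ and $\Lambda_j=1+L+\dots+L^j$.

**Theorem 5.1.** *In such a model, if $\bar G$ is concordant with a bounded modulus $\omega$, then*

$$0\le d_{\bar\epsilon}-d_\epsilon\le\frac{4c}{1-c}\sum_{j\ge0}c^j\,\omega\!\left(\frac{14\Lambda_j}{\sqrt n}\right).$$

Any modulus can be capped at $\omega(2)$, so boundedness is no restriction. By dominated convergence, the bound tends to zero as $n\to\infty$ for every fixed $L$ and $c$.

## 6 Optimality Results

The first result shows that an error term is unavoidable outside the separable class, and that concordance is the right condition for it to vanish.

**Theorem 6.1.**

*(i) Let $d\ge0$ on $\mathbb R^n\times\mathbb R^n$ be continuous, symmetric, zero on the diagonal and of polynomial growth. Its gap is zero for all pairs of nondegenerate diagonal Gaussians if and only if $d$ is separable.*

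*(ii) Let $D_n$, $n\ge1$, be exchangeable with a common modulus. The supremum of $\operatorname{gap}(P,Q;D_n)$ over coordinate-independent laws on $[0,1]^n$ tends to zero if and only if $\eta(D_n)\to0$.*

The second shows that the rate in Theorem 4.4 cannot be improved.

**Theorem 6.2.**

*(i) There is an absolute $n_0$ with the following property. For every modulus $\omega$, $n\ge n_0$ and $0\le I\le n$, there are a concordant pseudometric $D$ with modulus $\omega$ and laws $P,Q$ of total correlation at most $I$ such that*

$$\operatorname{gap}(P,Q;D)\ge\tfrac13\,\omega\Big(\tfrac14\sqrt{\max(1,I)/n}\Big).$$

*(ii) Fix $1<p<\infty$ and $0<c<1$. There are coordinate-independent MDPs on $[0,1]^n$ with $G=D_p$ for which $d_{\bar\epsilon}$ is concordant with modulus $2r^{1/p}/(1-c)$ and*

$$\sup(d_{\bar\epsilon}-d_\epsilon)\ge c\,\big(1-2^{1/p-1}-o(1)\big)(16n)^{-1/(2p)}.$$

## 7 Discussion

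The entangled target is asymptotically unbiased for a much larger class of distances than the separable ones. For permutation-invariant distances with a common modulus, our results determine both the class and the worst-case rate.

The results have limits. We have not optimized the constants in Theorem 4.4, and they are too large to certify accuracy at a few hundred latent dimensions. Theorem 4.5 holds in every dimension, but it concerns one application of the operator. The lower bounds do not address the dependence on $c$. We report no experiments.

## References

- Alfonsi, A. and Jourdain, B. (2014). A remark on the optimal transport between two probability measures sharing the same copula. arXiv:1307.4249.
- Backhoff-Veraguas, J., Källblad, S. and Robinson, B. A. (2022). Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.
- Bertran, M., Talbott, W., Srivastava, N. and Susskind, J. (2022). Efficient embedding of semantic similarity in control policies via entangled bisimulation. arXiv:2201.12300.
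- Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups*. Springer.
- Borovik, A., Gelfand, I. and White, N. (2003). *Coxeter Matroids*. Birkhäuser.
- Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. Verw. Gebiete* 36.
- Castro, P. S. (2020). Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*.
- Ferns, N., Panangaden, P. and Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.
- Gozlan, N. (2009). A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37.
- Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5.
- Kleinberg, R. and Weinberg, S. M. (2012). Matroid prophet inequalities. *STOC*.
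- Konheim, A. and Weiss, B. (1966). An occupancy discipline and applications. *SIAM J. Appl. Math.* 14.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- Montgomery-Smith, S. (2002). Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables. *Israel J. Math.* 131.
- Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.* 12.
- Sixta, S. and Rosenthal, J. S. (2026). Common random number simulation as the optimal coordinatewise coupling for iterated random functions. arXiv:2611.01787.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- Tchen, A. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

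## A Theorem Proofs

The main argument shows that a sample from any coupling can be uncrossed until, after relabelling, it lies close to an entangled sample. We begin with a deterministic lemma and its probabilistic consequence.

For $x,y\in[0,1]^n$, define the counts

$$k(s)=\#\{i:x_i\le s\},\quad l(t)=\#\{i:y_i\le t\},\quad N(s,t)=\#\{i:x_i\le s,\ y_i\le t\}.$$

Define $k',l',N'$ likewise for $(x',y')$. In the two lemmas, integrals run over $[0,1]$ and suprema over $t\in\mathbb R$. All counts vanish for $t<0$, so the suprema are nonnegative.

**Lemma A.1.** *Let $R$ be the least distance from $(x',y')$ to an uncrossing of $(x,y)$, allowing a simultaneous permutation of coordinates. Then*

$$nR\le3\int|k-k'|+\int|l-l'|+2\sup_t(l'-l)+2\int\sup_t(N-N')(s,t)\,ds.\tag{1}$$

**Proof.** Relabel each pair so that $x$ and $x'$ are nondecreasing. Let $\sigma(i)$ be the rank of $y_i$, giving larger indices the smaller ranks in a tie. Let $\tau(i)$ be the rank of $y_i'$, with any tie-breaking. Write $\sigma[k,l]=\#\{i\le k:\sigma(i)\le l\}$, and similarly for other permutations.

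We use the criterion for the Bruhat order (Björner and Brenti, 2005, Theorem 2.1.5): if $\beta[k,l]\ge\sigma[k,l]$ for all $k,l$, then $\beta$ is reached from $\sigma$ by successively swapping inverted pairs. Such a $\beta$ defines an uncrossing of $(x,y)$.

*Construction.* For each $k$, open parking spaces numbered $\sigma(1),\dots,\sigma(k)$. Cars numbered $\tau(1),\dots,\tau(n)$ arrive in that order. Car $b$ takes the smallest free space numbered at least $b$, and leaves if there is none. Let $B_k$ be the set of cars that park.

Every open space $b$ is eventually filled, since car $b$ would otherwise take it. Hence $|B_k|=k$.

At all times, the free spaces of process $k$ are also free in process $k+1$. Indeed, an arriving car either takes the same space in both, or takes in process $k+1$ a space that is not free in process $k$, or leaves in both. Each case preserves the inclusion. Hence $B_k\subset B_{k+1}$.

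Define $\beta$ by $\{\beta(1),\dots,\beta(k)\}=B_k$. A parked car's number is at most that of its space, so $\beta[k,l]\ge\sigma[k,l]$.

*Rejected cars.* In process $k$, let $l$ be the largest space still free after $k$ arrivals, or $0$ if there is none. Among these arrivals, all cars numbered at most $l$ have parked below $l$. All open spaces above $l$ are filled, necessarily by cars numbered above $l$. The number of these arrivals that left is therefore

$$e_k=(k-\tau[k,l])-(k-\sigma[k,l])=\sigma[k,l]-\tau[k,l].$$

Across a block of tied $y$ values, $l\mapsto\sigma[k,l]$ is first constant and then has slope one. The increments of $\tau[k,\cdot]$ lie in $\{0,1\}$. So $\sigma[k,\cdot]-\tau[k,\cdot]$ is maximized at an endpoint of a block, that is, at some $l(t)$.

We have $\sigma[k(s),l(t)]=N(s,t)$ and $\tau[k'(s),l'(t)]=N'(s,t)$. Also, $\tau[\cdot,\cdot]$ is nondecreasing and 1-Lipschitz in each argument. Thus

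$$e_{k(s)}\le\sup_t(N-N')(s,t)+|k(s)-k'(s)|+\sup_t(l'-l).\tag{2}$$

*Distance.* Match the points of $(x',y')$ with those of the uncrossing by the rank of their second coordinate. The second coordinates contribute $\int|l-l'|$ to the unnormalized distance. The first coordinates contribute at most

$$\sum_i|x_i-x_i'|+\sum_b|x_{\tau^{-1}(b)}-x_{\beta^{-1}(b)}|=\int|k-k'|+2\int e_{k(s)}\,ds,$$

because $\{\tau(1),\dots,\tau(k)\}\,\triangle\,B_k$ has $2e_k$ elements. Substituting (2) proves (1). ∎

**Lemma A.2.** *Let $X,Y,X',Y'$ be random vectors in $[0,1]^n$. Suppose the $n$ points $(X_i',Y_i')$ are independent, and one of the following holds.*

*(a) Each of $X$ and $Y$ has independent coordinates, their joint law is arbitrary, and $(X_i',Y_i')$ is the quantile coupling of the laws of $X_i$ and $Y_i$.*

*(b) The $n$ points $(X_i,Y_i)$ are independent, $\mathbb Ek=\mathbb Ek'$, $\mathbb El=\mathbb El'$ and $\mathbb EN\le\mathbb EN'$.*

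*Let $(\tilde X,\tilde Y)$ and $(\tilde X',\tilde Y')$ be within expected distance $e$ of $(X,Y)$ and $(X',Y')$, respectively. Then every exchangeable $D$ with modulus $\omega$ satisfies*

$$\mathbb ED(\tilde X',\tilde Y')-\mathbb ED(\tilde X,\tilde Y)\le\eta(D)+2\omega(14/\sqrt n+e).$$

**Proof.** For independent $\xi_i\in[0,\infty]$ and either choice of sign,

$$\mathbb E\sup_t\ \pm\sum_i\big(\mathbf 1\{\xi_i\le t\}-\Pr(\xi_i\le t)\big)\le2\sqrt n.\tag{3}$$

To see this, symmetrize and sort the $\xi_i$. The left side is then at most $2\mathbb E\max_{0\le j\le n}S_j$ for a simple random walk $S$. By reflection, this is at most $2\mathbb E|S_n|\le2\sqrt n$.

We claim that for each fixed $s\in[0,1]$,

$$\mathbb E\sup_t\big(N(s,t)-\mathbb EN'(s,t)\big)\le6\sqrt n.\tag{4}$$

In case (b), apply (3) with $\xi_i=Y_i$ if $X_i\le s$ and $\xi_i=\infty$ otherwise.

In case (a), let $F_i,H_i$ be the distribution functions of $X_i,Y_i$, and put $t_i=\min\{t\in[0,1]:H_i(t)\ge F_i(s)\}$. Then

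$$\mathbf 1\{X_i\le s,Y_i\le t\}\le\mathbf 1\{X_i\le s,\ t_i\le t\}+\mathbf 1\{Y_i\le t\}-\mathbf 1\{\max(Y_i,t_i)\le t\}.$$

Indeed, the right side equals $\mathbf 1\{X_i\le s\}$ for $t\ge t_i$ and $\mathbf 1\{Y_i\le t\}$ for $t<t_i$. Its mean is $\min(F_i(s),H_i(t))=\Pr(X_i'\le s,Y_i'\le t)$. Summing over $i$ gives three sums of the type in (3). Each involves only $X$ or only $Y$, so (4) holds whatever their joint law.

In both cases, (3) and (4) give

$$\mathbb E\sup_t(N-N')(s,t)\le8\sqrt n,\qquad \mathbb E\sup_t(l'-l)\le4\sqrt n.$$

Each marginal count has variance at most $n/4$, and corresponding counts have equal means. So $\mathbb E|k-k'|$ and $\mathbb E|l-l'|$ are at most $\sqrt n$. By (1),

$$\mathbb ER\le(3+1+8+16)/\sqrt n=28/\sqrt n.$$

Pass from $(\tilde X,\tilde Y)$ to $(X,Y)$, then to the uncrossing that attains $R$, and finally to $(\tilde X',\tilde Y')$. By Jensen's inequality, the mean of $D$ increases by at most $\omega(e)+\eta(D)+\omega(28/\sqrt n+e)$. Concavity of $\omega$ gives the stated bound. ∎

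### Proof of Theorem 4.4

**Removing dependence.** Let $A$ be the sample of $P$ generated from $U$ by conditional quantiles. Let $A^\circ_i$ be the marginal quantile of $P_i$ at $U_i$, so that $A^\circ$ has independent coordinates.

Given $U_{<i}$, both $\psi_i(A_i)$ and $\psi_i(A_i^\circ)$ are nondecreasing functions of $U_i$ with values in $[0,1]$. Their mean absolute difference is the $L^1$ distance between their distribution functions. This is at most the total variation distance between $P_i(\cdot|A_{<i})$ and $P_i$. Pinsker's inequality, Jensen's inequality and the chain rule for relative entropy give

$$\mathbb E\rho(\psi(A),\psi(A^\circ))\le\sqrt{I/(2n)}.$$

Construct $(B,B^\circ)$ from $Q$ in the same way.

**Bound on the gap.** When both constructions use the same $U$, the pair $(A,B)$ is entangled, and $(\psi(A^\circ),\psi(B^\circ))$ consists of independent quantile couplings.

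Any other coupling of $P,Q$ extends, by gluing, to a coupling of the laws of $(A,A^\circ)$ and $(B,B^\circ)$. Lemma A.2(a) with $e=\sqrt{2I/n}$ now bounds the gap of $D(\psi(\cdot),\psi(\cdot))$ by $\delta$.

If $I=0$, the entangled coupling is the quantile coupling in every coordinate. That coupling minimizes the mean of every continuous, symmetric, submodular cost vanishing on the diagonal (Cambanis et al., 1976, Theorem 2). Adding $d_0$ therefore does not increase the gap.

**Fixed points.** Suppose $d_1\le\mathcal F_\epsilon d_1+r_1$ and $d_2\ge\mathcal F_\epsilon d_2-r_2$. The operator is monotone, and terms depending on only one state have the same mean under all couplings. Induction on $j$ gives

$$d_1(z,z')\le d_2(z,z')+(r_1+r_2)\sum_{i<j}c^i+c^j\big(V_j(z)+V_j(z')\big).$$

Hence $d_1\le d_2+(r_1+r_2)/(1-c)$.

The bound on the gap gives $\mathcal F_\epsilon d-r\le d\le\mathcal F_\epsilon d+r+c\delta$. Apply the comparison to $(d,d_\epsilon)$ and to $(d_\epsilon,d)$. The last assertion is the case $r=0$. ∎

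### Proof of Theorem 4.5

By continuity we may assume $\sigma_i\ne\sigma_i'$ for all $i$. Split the coordinates according to the sign of $\sigma_i'-\sigma_i$. Coordinate projections contract a symmetric norm, so it suffices to prove the bound with constant $7/2$ on each part.

After exchanging $P,Q$ if needed and translating, the entangled pair on one part has the form $Y_i=(1+\lambda_i)X_i$ with $\lambda_i>0$. Put

$$\Delta_i=\lambda_i|X_i|,\quad M(t)=\#\{i:\Delta_i>t\},\quad H(t)=\sum_i(\Delta_i-t)_+,\quad h=\mathbb EH.$$

We may assume $h(0)>0$. Let $t_k>0$ solve $kt_k=h(t_k)$, and note that $t_k\le t_1$. Let $T_k(x)$ be the sum of the $k$ largest $|x_i|$, which is a norm.

**Lower bound for any coupling.** The function

$$\varphi(x)=T_k\big(((|x_i|-t_k/\lambda_i)_+)_i\big)$$

is 1-Lipschitz for $T_k$. The sum defining $\varphi(X)$ is attained on a set $S$ of $\min(k,M(t_k))$ indices with $\Delta_i>t_k$. Using the same set for $Y$ gives $\varphi(Y)-\varphi(X)\ge\sum_{i\in S}\Delta_i$.

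An index with $\Delta_i>t_k$ belongs to $S$ whenever fewer than $k$ other indices exceed $t_k$. The latter event is independent of $\Delta_i$ and has probability at least $\Pr(M(t_k)<k)$. Thus

$$\mathbb E\varphi(Y)-\mathbb E\varphi(X)\ge kt_k\Pr(M(t_k)\ge k)+h(t_k)\Pr(M(t_k)<k)=kt_k.$$

Let $W$ be the difference of the two vectors under any coupling, and let $w$ be the mean of the decreasing rearrangement of $(|W_i|)_i$. Then $T_k(w)=\mathbb ET_k(W)\ge kt_k$ and $\|w\|\le\mathbb E\|W\|$.

**Upper bound for the entangled coupling.** Let $\Theta=\sup_{0<t\le t_1}(H(t)-h(t))_+/h(t)$. For every $k$,

$$T_k(\Delta)\le kt_k+H(t_k)\le(2+\Theta)\,T_k(w).$$

By Ky Fan's dominance principle, domination in every $T_k$ implies domination in every symmetric norm. So $\|\Delta\|\le(2+\Theta)\|w\|$.

Since $H(t)=H(t_1)+\int_t^{t_1}M$ and $h$ is nonincreasing,

$$\Theta\le\frac{H(t_1)}{h(t_1)}+\int_0^{t_1}\frac{(M-\mathbb EM)_+}{h}\,dt.$$

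Independence gives $\mathbb E(M-\mathbb EM)_+\le\frac12\sqrt{\mathbb EM}=\frac12\sqrt{-h'}$ almost everywhere. By Cauchy–Schwarz and $h(t_1)=t_1$,

$$\mathbb E\Theta\le1+\frac12\Big(t_1\int_0^{t_1}\frac{-h'}{h^2}\,dt\Big)^{1/2}\le\frac32.$$

Hence $\mathbb E\|\Delta\|\le\frac72\mathbb E\|W\|$. ∎

### Proof of Theorem 5.1

Drive the chains $Z^z_j$ from all initial states $z$ with the same noise. Then $d_{\bar\epsilon}=\sum_jc^jg_j$, where $g_j(z,z')=\mathbb E\bar G(Z_j^z,Z_j^{z'})$ is exchangeable.

**Modulus.** Since $\mathcal W_1(m_z,m_{z'};|\cdot|)\le\rho(z,z')$, we have $\mathbb E\rho(Z_j^z,Z_j^{z'})\le L^j\rho(z,z')$. So $g_j$ has modulus $r\mapsto\omega(L^jr)$.

**Defect.** Condition on all the action noise. Define an auxiliary chain with independent coordinates by $X_0^z=z$ and

$$X^z_{j+1,i}=f(X^z_{j,i},\bar m^z_j,v_j,U_{j,i}),\qquad\bar m_j^z=\mathbb E\,m_{X_j^z}.$$

Integrating the standard deviation of the empirical distribution function gives $\mathbb E\mathcal W_1(m_{X_j^z},\bar m_j^z;|\cdot|)\le1/(2\sqrt n)$. Hence $a_j=\mathbb E\rho(Z_j^z,X_j^z)$ satisfies $a_{j+1}\le La_j+L_1/(2\sqrt n)$, and so

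$$a_j\le(\Lambda_j-1)/(2\sqrt n).$$

Let $(z,z'')$ be an uncrossing of $(z,z')$. Since $m_{z'}=m_{z''}$, the flows $\bar m^{z'}$ and $\bar m^{z''}$ coincide. We can therefore write

$$X^z_{j,i}=\phi(z_i,\mathbf U_i),\qquad X^{z'}_{j,i}=\phi'(z_i',\mathbf U_i),\qquad X^{z''}_{j,i}=\phi'(z_i'',\mathbf U_i),$$

where $\phi,\phi'$ are nondecreasing in their first argument and the noise histories $\mathbf U_i$ are i.i.d. The mean joint count of $(X_j^z,X_j^{z'})$ is

$$\int\#\{i:\phi(z_i,\mathbf u)\le s,\ \phi'(z_i',\mathbf u)\le t\}\,d\mathbf u.$$

The integrand counts the points $(z_i,z_i')$ in a product of two lower intervals, and uncrossing cannot decrease such a count. The mean marginal counts are unchanged. Lemma A.2(b), applied to $\bar G$ with $e=(\Lambda_j-1)/\sqrt n$ and averaged over the action noise, gives

$$\eta(g_j)\le2\omega(14\Lambda_j/\sqrt n).$$

Finally, apply Theorem 4.4 with $I=0$ to $D=d_{\bar\epsilon}$. Its modulus is $\sum_jc^j\omega(L^jr)$ and its defect is at most $\sum_jc^j\eta(g_j)$. Since $L^j\le\Lambda_j$, the result follows. ∎

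### Proof of Theorem 6.1

Both sufficiency statements follow from Theorem 4.4.

**Exact tightness.** An optimal coupling of finite cost for a continuous nonnegative $d$ has $d$-cyclically monotone support (Villani, 2009, Theorem 5.10).

If $(x_i-x_i')(y_i-y_i')>0$ for all $i$, then $(x,y)$ and $(x',y')$ lie on the graph of a coordinatewise increasing affine map. That graph is the support of an entangled Gaussian pair. Therefore

$$d(x,y)+d(x',y')\le d(x,y')+d(x',y).$$

By continuity, this also holds when the products are only nonnegative.

Let $x,x'$ differ only in coordinate $i$, and $y,y'$ only in coordinate $j$. For $i=j$ we obtain submodularity. For $i\ne j$ we may exchange $y$ and $y'$, so all mixed differences in $(x_i,y_j)$ vanish. It follows that a mixed difference in $(x_i,y_i)$ does not depend on the other coordinates.

Put $C(x,y)=d(x,y)-d(x,0)-d(0,y)$. Telescoping in both arguments gives $C(x,y)=\sum_iC(x_i\mathbf e_i,y_i\mathbf e_i)$. Since $d(x,y)=C(x,y)-\frac12C(x,x)-\frac12C(y,y)$, we conclude that $d(x,y)=\sum_id(x_i\mathbf e_i,y_i\mathbf e_i)$, which is separable.

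**Asymptotic tightness.** Suppose $\eta(D_n)$ stays bounded away from zero along a subsequence.

Regard $D_n$ as a function of $\frac1n\sum_i\delta_{(x_i,y_i)}$. Optimal transport between two such measures is attained by a permutation. So this function has modulus $\omega$ for the Wasserstein distance on $([0,1]^2,\ell_1)$. Extend it to all probability measures, with the same modulus, by McShane's formula. After subtracting constants, Arzelà–Ascoli gives a further subsequence converging uniformly to a continuous $\Phi$.

Take limits of pairs that witness the defect. This gives laws $\mu,\nu$ with equal marginals, distribution functions $F_\mu\le F_\nu$, and $\Phi(\nu)>\Phi(\mu)$. These properties persist if we round coordinates up to a fine grid and mix both laws with a little of the uniform law on that grid.

Now $\nu-\mu$ is a nonnegative combination of the moves

$$\delta_{(a,b)}+\delta_{(a',b')}-\delta_{(a,b')}-\delta_{(a',b)},$$

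where $a<a'$ and $b<b'$ are adjacent grid values. The coefficients are $(F_\nu-F_\mu)(a,b)$. Performing the moves in small instalments, in rotation, keeps all masses positive. Some instalment must increase $\Phi$. Hence there are $\lambda>0$ and a nonnegative measure $\kappa$ of mass $1-\lambda$ with

$$\Phi\big(\kappa+\tfrac\lambda2(\delta_{(a,b)}+\delta_{(a',b')})\big)>\Phi\big(\kappa+\tfrac\lambda2(\delta_{(a,b')}+\delta_{(a',b)})\big).$$

On $\lfloor\lambda n\rfloor$ coordinates, take $P_i$ uniform on $\{a,a'\}$ and $Q_i$ uniform on $\{b,b'\}$. Make the other coordinates deterministic, approximating $\kappa$. By the law of large numbers, the entangled empirical measure converges to the measure on the left. The coordinatewise antithetic coupling gives the measure on the right. The gap therefore does not tend to zero. ∎

### Proof of Theorem 6.2

**Independent coordinates.** Let $\theta=1/(4\sqrt n)$, $P=\mathrm{Ber}(\frac12)^{\otimes n}$ and $Q=\mathrm{Ber}(\frac12+\theta)^{\otimes n}$. Under the entangled coupling, $n\rho(X,Y)\sim\mathrm{Bin}(n,\theta)$. So $\rho(X,Y)/\theta\to1$ in $L^2$.

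We have $\mathrm{KL}(Q\|P)\le4n\theta^2$, so the total variation distance is at most $\frac12$. The numbers $S,S'$ of ones under $P,Q$ have an increasing likelihood ratio, so a maximal coupling of them satisfies $S\le S'$. Place the ones in the first $S$ and $S'$ positions of a common uniformly random ordering. This coupling $\gamma^*$ of $P,Q$ satisfies

$$\mathbb E\rho(X,Y)=\theta,\qquad\Pr(X\ne Y)\le\tfrac12.\tag{5}$$

The pseudometric $D=\omega(\min(\rho,\theta))$ is concordant with modulus $\omega$, and $D\ge\omega(\theta)\min(\rho/\theta,1)$ by concavity. Its gap is thus at least $(\frac12-o(1))\omega(\theta)$, uniformly in $\omega$. This proves (i) for $I\le1$.

**Dependent coordinates.** For $1\le I\le n$, use the same formula for $D$ with $\theta=\frac14\sqrt{I/n}$. Form $\lfloor n/2\rfloor$ independent blocks $(\zeta A,B)$, where $A,B$ are fair bits and $\zeta>0$ is small. Set any remaining coordinate to zero.

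Under $P$ the two bits are independent, and under $Q$ they agree with probability $\frac12+\theta$. The total correlation of $Q$ is at most $2n\theta^2\le I$.

The entangled coupling keeps $A$ and changes $B$ with probability $\theta$, so $\rho/\theta\to\frac12$ in $L^2$, uniformly in $I$. A coupling that keeps $B$ instead has $\rho\le\zeta$. Taking $\zeta$ small enough completes (i).

**Fixed points.** Return to $\theta=1/(4\sqrt n)$. Consider the one-action MDP with $G=D_p$ and transitions $\mathrm{Ber}(\frac12+\theta\bar z)^{\otimes n}$, where $\bar z$ is the mean coordinate of $z$.

Write $d_{\bar\epsilon}=D_p+g$. The function $g$ depends only on $(\bar z,\bar z')$, so $d_{\bar\epsilon}$ is concordant. Each entangled step contracts the mean of $\rho$ by a factor $\theta$, and $D_p\le\rho^{1/p}$. Hence

$$0\le g\le\frac c{1-c}(\theta\rho)^{1/p}.$$

Thus $d_{\bar\epsilon}$ is a pseudometric bounded by $\rho^{1/p}/(1-c)$, which gives the stated modulus.

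The states $\mathbf 0$ and $\mathbf 1$ have the transition laws $P,Q$ of the first part. On binary vectors $D_p=\rho^{1/p}$, so the entangled mean of $D_p$ is $(1+o(1))\theta^{1/p}$. By (5) and Hölder's inequality,

$$\mathbb E_{\gamma^*}D_p\le2^{1/p-1}\theta^{1/p},\qquad\mathbb E_{\gamma^*}g\le\frac c{1-c}\,\theta^{2/p}.$$

Since $d_\epsilon\le\mathcal F_\epsilon d_{\bar\epsilon}$, we obtain

$$(d_{\bar\epsilon}-d_\epsilon)(\mathbf 0,\mathbf 1)\ge c\operatorname{gap}(P,Q;d_{\bar\epsilon})\ge c\,\big(1-2^{1/p-1}-o(1)\big)\theta^{1/p}.$$

As $\theta^{1/p}=(16n)^{-1/(2p)}$, this proves (ii). ∎
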